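# The Sharp Asymptotic Ratio of Recursive Bisection in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive bisection divides a region into $p=2^k$ equal parts by halving every piece along a shortest possible cut. We determine how much this loses as $p$ grows, on any fixed plane Lipschitz domain bounded by finitely many segments and circular arcs. Holes are allowed. Up to an error $O(p^{-\eta})$, the ratio of its cost to that of an optimal $p$-way partition lies between $2/12^{1/4}=1.0745\ldots$ and $3/(\sqrt2\cdot12^{1/4})=1.1397\ldots$, however ties are broken. Both bounds are attained asymptotically on the square. They also hold for uniform random geometric graphs on such domains, when the connection radius tends to zero more slowly than $(\log n)^{3/4}/\sqrt n$ and the number $n$ of vertices tends to infinity before $p$ does. Exact bisection can produce disconnected pieces and cuts with many arcs. The main step is to show that only $O(p^{1-\eta})$ of the final blocks are affected.

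**Keywords:** approximation ratio, honeycomb theorem, isoperimetric problem, mesh partitioning, random geometric graphs, recursive bisection.

## 1 Introduction

Simon and Teng [11] asked how good recursive bisection is, and whether more global partitioning methods are worth seeking. They showed that it can be very poor on specially built graphs, even when every bisection is optimal. For well-shaped two-dimensional meshes they bounded its cost by $O(\sqrt{pn})$, which is typically the right order. Later work gave better worst-case algorithms [5, 9] and extended the order-of-magnitude bounds [13]. These results do not determine the constant factor lost on a fine mesh, although that constant is what a more global method could gain.

In this paper we determine its sharp range for uniform isotropic problems in the plane. Put
$$\rho_-=\frac{2}{12^{1/4}}=1.0745\ldots,\qquad \rho_+=\frac{3}{\sqrt2\cdot 12^{1/4}}=1.1397\ldots .$$
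Let $\Omega$ be a fixed Lipschitz domain bounded by finitely many segments and circular arcs, and let $p$ be a power of two. We show that recursive bisection, with exactly optimal bisections, has ratio between $\rho_--O(p^{-\eta})$ and $\rho_++O(p^{-\eta})$, where $\eta>0$ depends on $\Omega$ (Theorem 6.4). Thus the method is eventually within 14% of optimal on every such domain, and on none of them does it stay within 7%. Theorem 7.1 transfers these bounds to random geometric graphs.

The optimal partition costs asymptotically as much as the hexagonal honeycomb, by Hales's theorem [7]. Our task is to find out what recursive bisection produces. We prove that all but $O(p^{1-\eta})$ of its blocks are connected and, after rescaling, within $O(p^{-\eta})$ of a rectangle of aspect ratio at most two (Theorem 6.3).

The closest earlier work is that of Hamilton, Marzuola and Wu [8]. Following an observation of Szlam, they conjectured that iterated spectral and ratio cuts produce rectangles, and they proved results for ratio cuts of domains that are already nearly rectangular. The idea that rectangles should attract such an iteration comes from there. A single shortest bisection of a convex set is studied in [4].

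Exact balance creates a difficulty that ratio cuts do not have. An optimal bisection may consist of many arcs, and it may add a tiny distant fragment to one half just to correct its area. We control this with two observations. First, only one arc of each cut can be unstable, which bounds the average number of corners of a piece. Second, all arcs of a cut bend toward the same child, so following that child never creates concavity.

Section 2 gives the definitions and the geometry of a single cut. Section 3 bounds perimeters and numbers of corners. Sections 4 and 5 treat quadrilaterals and triangles. Section 6 proves the results for domains, and Section 7 the result for graphs.

## 2 Definitions

Lines count as circles, and segments as arcs. A *domain* is a bounded connected open set with Lipschitz boundary made of finitely many circular arcs, called its *sides*. Sides meet at *vertices*, and a side may be a whole circle. A *piece* is a finite union of domains with disjoint closures.

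We write $|E|$ for area and $P(E;D)$ for the perimeter of $E$ inside $D$. A *$p$-way partition* of $\Omega$ consists of $p$ sets of equal area, not necessarily connected. Its *cost* is half the sum of their perimeters in $\Omega$. The least cost is $\mathrm{OPT}_p(\Omega)$.

**Algorithm** (*Recursive Bisection*)
**Input:** a piece $D$ and an integer $k\ge0$.
**Output:** a $2^k$-way partition of $D$.

1. If $k=0$, return $D$.
2. Choose $E\subset D$ with $|E|=|D|/2$ that minimizes $P(E;D)$.
3. Apply the algorithm, with $k-1$, to the *children* $E$ and $D\setminus\overline E$.

A *run* is any infinite tree obtained from $\Omega$ in this way, and $\mathrm{RB}_{2^k}(\Omega)$ is the total length of the cuts that produce its level $k$. From now on $\Omega$ is fixed. Constants may depend on $\Omega$, but never on the run.

A *minimizer* in a piece $D$ is a set of least perimeter in $D$ for its area. Its restriction to a component of $D$ is a minimizer there. Its boundary in $D$ is its *cut*.

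**Lemma 2.1** *The cut of a minimizer $E$ consists of finitely many arcs with disjoint closures and with endpoints on $\partial D$. They have the same curvature, signed with respect to $E$. At each endpoint, both angles with $\partial D$ are at least $\pi/2$.*

**Proof:** Existence, interior smoothness and constancy of the curvature are standard [10]. A small area $t$ can be restored at cost $O(t)$ by deforming a fixed part of the cut. A small component of $E$ or $D\setminus E$ that has area $t$ and borders the cut has relative perimeter at least $c\sqrt t$. Switching it to the other side would therefore save length. So there are finitely many components, and hence finitely many arcs.

Suppose an arc makes an angle less than $\pi/2$ with $\partial D$, or two consecutive arcs meet at an angle less than $\pi$. A shortcut at scale $r$ then saves $cr$ in length and changes the area by $O(r^2)$, which is impossible. Two arc ends at one point would thus require an interior angle of at least $2\pi$. Finally, a closed circle could be translated until it touched another arc or $\partial D$, giving a minimizer that violates what we have shown. □

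So children are pieces. Arcs meet sides orthogonally and never end at a vertex of angle less than $\pi$. We also obtain a *contact rule*: a motion of the arcs that preserves area and length cannot bring an arc into contact with another arc, with such a vertex, or with $\partial D$ away from its ends.

The *turning* of a side is its total curvature, counted positive when the side is convex. The *concavity* $T(C)$ of a component $C$ is the total absolute turning of its concave sides. For one of the two children, all arcs of the cut are convex. We call it the *convex child*, choosing either one if the cut is straight or empty. Taking the convex child repeatedly gives the *convex path*.

Let an arc move through arcs that meet $\partial D$ orthogonally, and parametrize the motion by the area $a$ swept out. If the arc has length $\ell$, curvature $\kappa$ and turning $\theta=\kappa\ell$, the first variation formula gives
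$$\ell'(a)=\kappa,\qquad (\ell^2)'(a)=2\theta. \tag{1}$$
This use of $\ell^2$ is familiar from the study of isoperimetric profiles [2, 12].

An arc is *unstable* if it has such a motion with $\ell''<0$, and *stable* otherwise. **A minimizer has at most one unstable arc**, since two could trade area and reduce the length. Curvature decreases outward in a pencil of nested circles. Hence an arc joining two sides whose circles cross or coincide is unstable.

An arc with both ends on one circle can also be rotated about the centre of that circle, or translated if the circle is a line. By the contact rule, such an arc occurs only in a component that has a vertex of angle at least $\pi$ or a whole circle as a side.

A component is *regular* if it is simply connected and has $\nu\ge3$ vertices, all with angle $\pi/2$. We call these vertices *corners*. A piece is regular if all its components are, and its children are then regular too. By the Gauss–Bonnet formula, the turnings of the sides of a regular component sum to
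$$(4-\nu)\pi/2. \tag{2}$$

*Triangles* and *quadrilaterals* will always be regular. A triangle is a Möbius image of a quarter disk: send the two common points of the circles of two sides to $0$ and $\infty$. A quadrilateral is a Möbius image of an annular sector or a rectangle: make two distinct circles of opposite sides concentric, parallel, or lines through $0$. In these models no side passes through a pole, because the boundary is simple and turns left at every corner.

A quadrilateral therefore has two families of *coordinate arcs*. Each arc of a cut in it is either a coordinate arc or a *corner arc*, which joins adjacent sides and cuts off a triangle. Corner arcs are unstable.

A coordinate family consists of nested circles, whose arcs are unstable, or of segments of constant length, or of circles through two finite points. In the last case, after a similarity, the quadrilateral is a rectangle in bipolar coordinates:
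$$z=\tanh\frac{u+iv}{2},\qquad |dz|=\frac{|du+i\,dv|}{\cosh u+\cos v}. \tag{3}$$
The family in question is $v=\text{const}$. Its arcs have curvature $\sin v$, and they are unstable where $\cos v<0$.

## 3 Perimeters and Corners

**Lemma 3.1** *Every cut of a piece $D$ in a run has length at most $9\sqrt{|D|}$. Every component $C$ in a run, with $\nu$ sides, has perimeter $O(2^\nu\sqrt{|C|})$.*

**Proof:** We first show that every bounded open set $S$ has, for $0<t\le|S|$, a subset of area $t$ and relative perimeter at most $9\sqrt t$. Some translate of the square grid of side $\sqrt t$ has length at most $2|S|/\sqrt t$ in $S$. Sort the squares by the ratio of boundary length to area, both measured in $S$. Take squares in increasing order until their area reaches $t$. Their area is less than $2t$, so their boundary length is at most $8\sqrt t$. Trim the last square with one chord. This proves the claim and the first assertion.

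Let $b_j$ be the length of $\partial C$ that lies on the cut of the level-$j$ ancestor of $C$. Move $C$ to the other side of that cut, and restore the balance using the claim. Optimality gives
$$b_j\le\sum_{i>j}b_i+9\sqrt{|C|}.$$
At most $\nu$ of the $b_j$ are nonzero, so $P(C;\Omega)\le9\cdot2^\nu\sqrt{|C|}$. The trace inequality in $\Omega$ bounds the length of $\partial C\cap\partial\Omega$ by $O(P(C;\Omega)+|C|)$. □

**Lemma 3.2** *A cut has at most $17\nu$ arcs in a component with $\nu$ sides. A piece at level $j$ has $O(69^j)$ sides, and all but $O(j+1)$ pieces at level $j$ are regular.*

**Proof:** At most $\nu$ arcs end at vertices. The pairs of sides joined by the other arcs form a planar graph with loops, so there are at most $4\nu$ pairs. Each pair is joined by at most four arcs, for the following reasons.

In general, at most two circles of the given curvature are orthogonal to both sides, and each carries at most two such arcs. The exceptions are sides on concentric, parallel or equal circles. There the arcs, apart from at most one through the centre, are congruent under motions preserving both circles. Among any three of them, one or two could be slid until the contact rule is violated.

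This proves the first assertion. Each arc adds at most four sides, which gives the second.

At any level, only $O(1)$ components have a hole, a whole circle as a side, or a vertex of $\Omega$ on their boundary. Indeed, cuts create no holes or whole circles, and they split an angle only into parts of size at least $\pi/2$. Any other irregular component has exactly two corners. It was created by an arc with both ends on one circle. Such an arc is unstable and lies in one of the $O(1)$ components just listed, so $O(1)$ of them appear per level. □

**Lemma 3.3** *There is an absolute constant $C_0$ with the following property. If a regular piece has $K$ corners, its descendants at depth $m\ge1$ have on average at most $C_0(1+m^22^{-m}K)$ corners.*

**Proof:** Let $\Phi_i$ be the sum of $\max(\nu-4,0)$ over all components at depth $i$. Insert the arcs of each cut one at a time. An arc splits a $\nu$-gon into polygons with $\nu_1+\nu_2=\nu+4$ corners. A stable arc joins nonadjacent sides, so $\nu_1,\nu_2\ge4$ and $\Phi$ is unchanged. An unstable arc raises $\Phi$ by at most one. Hence $\Phi_i\le K+2^i$.

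By Lemma 3.2, the components at depth $i$ that have at least five corners or contain an unstable arc hold $O(K+2^i)$ arcs in all. Every other component that is cut is a quadrilateral cut by stable coordinate arcs.

In each quadrilateral of the form (3), *mark* the interior coordinate arcs with $v\in(\pi/2)\mathbb Z$. There are at most four. Cutting along coordinate arcs creates no new marks. So depth $i$ has $O((i+1)K+2^i)$ marks, and marked quadrilaterals hold at most a constant times that many arcs.

Consider a stable arc in an unmarked quadrilateral. Either its family has constant length, or $v$ ranges within $[0,\pi/2]$ or $[-\pi/2,0]$. In both cases the lengths in the family are monotone and differ by a factor less than two. One arc of the family can cut off any required area, so the quadrilateral contains only one arc.

Suppose one cut contained two such arcs, of lengths $w_1\ge w_2$. Move the first in the direction in which it does not lengthen, and move the second to preserve area, until one of them leaves its quadrilateral. The survivor has length at most $w_1$ or less than $2w_2$. Either bound contradicts minimality.

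Thus depth $i$ has $O((i+1)K+2^i)$ arcs. Each adds four corners, and we sum over $i<m$. □

## 4 Cutting a Quadrilateral

By (2), the convex sides of a quadrilateral $Q$ also have total turning $T(Q)$. A coordinate arc is convex for one of the two quadrilaterals that it creates. Applying (2) to that one shows that the arc has absolute turning at most $T(Q)$. Applying it to both shows that each has concavity at most $T(Q)$. By (1), $\ell^2$ is a $2T(Q)$-Lipschitz function of area along each coordinate family.

**Lemma 4.1** *Let a triangle have area $a$ and a side of length $\ell$. Suppose its other two sides have total convex turning at most $\tau$ and total concave turning at most $\tau$, where $\tau\le1.58$. Then*
$$\ell^2\ge\max(\pi-2\tau,\ 10/9)\,a.$$

**Proof:** Sweep the triangle from the opposite corner by arcs orthogonal to the other two sides. By (2), each has turning at least $\pi/2-\tau$. So (1) gives the first bound.

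Let $\theta$ be the turning of the given side and $c\le\ell$ its chord. Then $|\theta-\pi/2|\le1.58$. The other two chords meet at the angle $\varphi=\pi/4+\theta/2$. Hence the triangle of chords has area at most $\frac14c^2\cot(\varphi/2)$. The other chords have length at most $c/\sin\varphi$, and $\sin^2\varphi=(1+\sin\theta)/2>0.495$.

An arc with turning $\gamma$ over a unit chord bounds the signed area
$$g(\gamma)=\frac{\gamma-\sin\gamma}{8\sin^2(\gamma/2)}.$$
This odd function has nonnegative Taylor coefficients, so it is superadditive for positive $\gamma$. Also $g(1.58)<0.1437$. The circular segment on the given side has signed area at most $\ell^2\max(\theta,0)/12$. Therefore
$$\frac a{\ell^2}\le\left[\frac14\cot\Big(\frac\pi8+\frac\theta4\Big)+\frac{\max(\theta,0)}{12}\right]+\frac{0.1437}{0.495}.$$
The bracket is convex in $\theta$ and is less than $0.608$ at both ends of the range. So $a/\ell^2<0.9$. □

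In particular, if $T=T(Q)\le1.58$, a corner arc that bisects $Q$ satisfies
$$\ell^2\ge B(T)\,|Q|,\qquad B(T)=\max(\pi/2-T,\ 5/9). \tag{4}$$

**Lemma 4.2** *If $T(Q)\le0.35$, some bisecting coordinate arc has length $w$ with $w^2\le1.19\,|Q|$. So no corner arc is an optimal bisection of $Q$.*

**Proof:** We use the length–area method [1]. Let $|Q|=1$ and $T=T(Q)$. Take conformal coordinates in which $Q$ is $[0,U]\times[0,V]$ with $U\ge V$. For the arcs $u=\text{const}$, Cauchy–Schwarz gives $\ell^2\le V\,da/du$. Hence $\int_0^1da/\ell^2\ge1$.

If the bisecting arc of this family has $w^2>T>0$, the Lipschitz bound gives
$$1\le 2\int_0^{1/2}\frac{dy}{w^2-2Ty}=\frac1T\ln\frac{w^2}{w^2-T}.$$
So $w^2\le T/(1-e^{-T})<1.19$. The other cases are immediate. Finally, $B(T)>1.22$. □

**Lemma 4.3** *Let $T(Q)\le1.58$. Suppose that in each coordinate family containing a stable arc, the lengths differ by a factor less than two. Then the cut of every minimizer in $Q$ has at most one arc.*

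**Proof:** If there are several arcs, one of them is a stable coordinate arc, say of length $w$. An arc of the other family would cross it. A second arc of the same family would make the cut longer than a single arc of that family enclosing the same area. So the only other arc is a corner arc. Let it have length $\ell$ and cut off area $a$.

Delete the corner arc and move the coordinate arc across area $a$ to compensate. Its new length $w'$ satisfies $w+\ell\le w'<2w$, so $\ell<w$. Using Lemma 4.1,
$$3.16\,a\ge w'^2-w^2\ge 2w\ell+\ell^2>3\ell^2\ge\tfrac{10}3a,$$
a contradiction. □

Now let $Q$ be a quadrilateral in a run, scaled to unit area. By Lemma 3.1 its perimeter is bounded. Its sides point within $O(T(Q))$ of two perpendicular directions. So when $T(Q)$ is small, $Q$ is within $O(T(Q))$ of a rectangle whose sides are bounded above and below. Each coordinate arc then has length within $O(T(Q))$ of the corresponding side of that rectangle.

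Fix $\epsilon_0>0$ so small that these statements, and Lemmas 4.2 and 4.3, apply whenever $T(Q)\le\epsilon_0$. Call such a quadrilateral *flat*. Call a piece *good* if it consists of one flat quadrilateral. We have proved the following.

**Corollary 4.4** *A good piece is cut by a shortest bisecting coordinate arc, and both of its children are good.*

## 5 Cutting a Triangle

Fix a corner of a triangle $\Delta$. Up to similarity, $\Delta$ is the image of the quarter disk $\{|\zeta|<1,\ 0<\arg\zeta<\pi/2\}$ under
$$\zeta\mapsto\frac{\zeta}{1+\lambda\zeta},\qquad\text{with length element }\frac{|d\zeta|}{|1+\lambda\zeta|^2}.$$
The arcs that cut off this corner are the images of $|\zeta|=r$. Such an arc is strictly convex toward the corner exactly when $r|\lambda|<1$. We call the images of $\arg\zeta=\text{const}$ *radial*.

Every arc in a triangle is unstable. So a piece that is a triangle is cut by one arc, into a triangle and a quadrilateral. **The triangle is the convex child.** Indeed, the image of $|\zeta|=1/|\lambda|$ is a line, and reflection in that line maps the part of $\Delta$ beyond it into the part before it.

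The triangle $\Delta$ is convex exactly when $\lambda$ lies in the closed quarter disk
$$\Lambda=\{|\lambda|\le1,\ \operatorname{Re}\lambda\ge0,\ \operatorname{Im}\lambda\le0\}.$$
The angles of the triangle of chords are at least $\pi/4-T(\Delta)/2$, and the three vertices determine $\lambda$ continuously. Hence the distance from $\lambda$ to $\Lambda$ tends to zero with $T(\Delta)$.

**Lemma 5.1** *Let $T(\Delta)$ be sufficiently small. Let $Q$ be obtained from $\Delta$ by cutting off a corner of area at most $|\Delta|/2$ along an arc $\sigma$. Let $R\subset Q$ be a coordinate quadrilateral with a side on $\sigma$. Then $T(R)\le\pi/2+T(\Delta)$, and Lemma 4.3 applies to $R$. If a coordinate arc bisects $R$, the convex child again has a side on $\sigma$.*

**Proof:** For $\lambda\in\Lambda$ we have $\operatorname{Re}\lambda\zeta\ge0$. So the length element does not increase with $r=|\zeta|$, and it lies between $1/4$ and $1$. On the circle of radius $r$ it varies by a factor at most $(1+r)^2/(1+r^2)$. This factor is at most $2$, and at most $1.98$ for $r\le0.8$. The radius $r_0$ of $\sigma$ is at most $1/\sqrt2$.

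For $\lambda$ near $\Lambda$ these bounds hold up to $o(1)$, and in particular $r_0\le0.75$. The range $r\le0.8$ then accounts for a fixed fraction of the length of each radial arc of $R$. So radial lengths differ by a factor less than two. The arcs of the other family are unstable.

The side $\sigma$ is concave for $Q$, so the convex turning of $Q$ is at most that of $\Delta$. By (2), $T(R)\le T(Q)\le\pi/2+T(\Delta)$.

Both children of a radial cut have a side on $\sigma$. A bisecting arc $|\zeta|=r$ has $r$ bounded away from $1$, so its convex child is the inner one. □

**Lemma 5.2** *There are $\epsilon_1>0$ and $N_0$ such that a piece consisting of one triangle $\Delta$ with $T(\Delta)\le\epsilon_1$ has a good descendant within $N_0$ levels.*

**Proof:** Let $Q$ be the quadrilateral child of $\Delta$, and follow the convex path from $Q$. By Lemma 5.1, the cuts are single arcs until a corner arc has been used. The curvature of $\sigma$ is $O(|\Delta|^{-1/2})$, and perimeters tend to zero by Lemma 3.1. Take $\epsilon_1\le\epsilon_0/2$. If no corner arc occurs, the piece becomes good within a number $N_0$ of levels that does not depend on $\Delta$.

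By (4), it remains to prove the following for every $R$ reached from $Q$ by coordinate bisections and convex children:
$$\text{some bisecting coordinate arc of $R$ has }w^2<B(T(R))\,|R|. \tag{5}$$
We prove (5), with a uniform margin, for $\lambda\in\Lambda\setminus\{0\}$ and every sequence of coordinate bisections. It extends to $\lambda=0$ by continuity, since there the two children of a radial cut are congruent. By compactness, it then holds for the first $N_0$ steps on a neighbourhood of $\Lambda$. This determines $\epsilon_1$.

*Coordinates.* Use (3), with the corner that is cut off at $z=1$. Put $x=\tanh(u/2)$ and $t=\tan(v/2)$. The length elements in the $x$ and $t$ directions are
$$\psi=\frac{1+t^2}{1+x^2t^2},\qquad \chi=\frac{1-x^2}{1+x^2t^2}.$$
Since $\Delta$ is convex, it has the form $[q_1,1]\times J_0$. Here $q_1\ge0$ and $J_0=[-t_1,t_2]$, with $t_1,t_2\ge0$ and $\arctan t_1+\arctan t_2=\pi/4$. The arc $\sigma$ is $x=q$ for some $q>q_1$.

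Each $R$ has the form $[q',q]\times J$ with $q'\ge q_1$ and $0\in J\subset J_0$. Its only concave side is on $\sigma$, so
$$T:=T(R)=2qI,\qquad I=\int_J\frac{dt}{1+q^2t^2}.$$

*The width of $Q$.* Let $U=\int_{q_1}^q2\,dx/(1-x^2)$ be the range of $u$ on $Q$. The area density of $\Delta$ in $x$ is $1-x^2$ times a decreasing function. Since $\sigma$ bisects $\Delta$,
$$q-q_1\le1-q,\qquad F(q_1)\le2F(q),\qquad\text{where }F(x)=\int_x^1(1-y^2)\,dy.$$
Moreover,
$$-\frac{d\ln F}{du}=\frac{3(1+x)^2}{2(2+x)}\ge\max\Big(\frac34,\ \frac23(1+2x)\Big).$$
As $x$ is concave in $u$, its mean over this range is at least $(q+q_1)/2$. Integrating, and using $1+q+q_1\ge3q$, we get
$$U\le\tfrac43\ln2,\qquad qU\le\tfrac12\ln2. \tag{6}$$

*The radial bisector.* Let $t=t_*$ bisect $R$. Let $w$ be the length of this arc, and put $\mu=1+t_*^2$ and $Z=\int_{q'}^q\psi(x,t_*)(1-x^2)\,dx$. Since $\psi(x,t_*)\le\mu$, Cauchy–Schwarz gives $w^2\le Z\mu U/2$.

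The function $\psi$ increases with $|t|$ and is at least $1$. So the area density of $R$ in $t$ is at least $Z/(1+q^2t^2)$ on the half of $R$ away from $t=0$. On the other half it is at least $1/\mu$ times this. Hence $I\le(1+\mu)|R|/(2Z)$, and
$$w^2I\le\tfrac14\mu(1+\mu)\,U\,|R|. \tag{7}$$

The area density in $t$ is $1+t^2$ times a decreasing function of $|t|$. So if $J\subset[-b,b]$, then
$$|t_*|+|t_*|^3/3\le(b+b^3/3)/2.$$
For $b=1$ this gives $|t_*|\le0.6$. For $b=0.6$ it gives $|t_*|\le0.325$.

*Before the first radial cut.* Here $J=J_0$, so $I\ge\pi/4$ and $\mu\le1.36$. By (6) and (7),
$$w^2\le0.945\,|R|,\qquad w^2T\le0.557\,|R|.$$
The first bound gives (5) when $T\le0.57$, because then $B(T)>1$. The second gives (5) when $T\ge0.57$. Indeed, $T(\pi/2-T)>0.566$ on $[0.57,1.01]$, and $5T/9>0.561$ for $T\ge1.01$.

*After the first radial cut.* Assume by symmetry that $t_1\le t_2$, so $t_1\le\tan(\pi/8)$. The convex child of that cut has $J\subset[-0.6,0.6]$. From then on $\mu\le1.106$, and (6) and (7) give
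$$w^2T\le0.404\,|R|.$$
This gives (5) for $T\ge0.35$, where $TB(T)>0.427$. For $T\le0.35$ we use Lemma 4.2. □

## 6 p-Way Partitions of a Domain

Call the cut of a piece $D$ *$M$-gentle* if it is empty or has curvature at most $M/\sqrt{|D|}$ in absolute value.

**Lemma 6.1** *For every $K$ there are $N$ and $M$ with the following property. On the convex path from a regular piece with at most $K$ corners, one of the first $N$ cuts is $M$-gentle.*

**Proof:** Scale the piece $D$ to unit area, and let $D_\delta=\{x\in D:\operatorname{dist}(x,\partial D)>\delta\}$. These sets belong to one semialgebraic family that depends only on $K$. So they have at most some number $b(K)$ of components [3, Section 9.3]. Put $N=b(K)+1$.

Consider the $N$ children that the path does not take. They are disjoint and have area at least $2^{-N}$. By Lemmas 3.1 and 3.2, each has boundedly many components, all of bounded perimeter. So each contains a disk of some radius $r=r(K)>0$.

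If none of the $N$ cuts is $M$-gentle, all their arcs have diameter at most $2/M$. Each arc ends on $\partial D$ or on an earlier arc, so all lie within $\delta=2N/M$ of $\partial D$. For $M>2N/r$, the set $D_\delta$ meets all $N$ children and none of the cuts. It then has at least $N$ components, a contradiction. □

**Lemma 6.2** *For every $K$ there is $N(K)$ such that every regular piece with at most $K$ corners has a good descendant within $N(K)$ levels.*

**Proof:** Fix a small $\epsilon>0$, depending only on $\Omega$, with $3\epsilon\le\min(\epsilon_0,\epsilon_1)$. Scale the piece to unit area. Below, "bounded" means bounded in terms of $K$ and $\Omega$. By Lemma 3.2, the number of corners stays bounded for any bounded number of steps.

*Step 1: removing concavity.* The original sides have total concavity at most $2\pi K$. Follow the convex path to a gentle cut, using Lemma 6.1. There, take a child that inherits at most half of the original concavity still present. Repeat this $\lceil\log_2(4\pi K/\epsilon)\rceil$ times. The original sides now contribute at most $\epsilon/2$. Every other concave side comes from a gentle cut, and so has bounded curvature.

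Now follow the convex path. No concavity is added, so by (2) each component has boundedly many corners. By Lemma 3.1, the perimeters of the components tend uniformly to zero. After a bounded number of steps, every component has concavity at most $\epsilon$. By (2), it is a triangle or a flat quadrilateral. This remains true along the convex path.

*Step 2: each cut on this path has at most one arc.* Each component contains at most one arc. Suppose two components contain arcs, of lengths $\ell_1$ and $\ell_2$. One of them, say the first, is stable, so it is a coordinate arc of a flat quadrilateral.

Retract the second arc toward its corner if it is a corner arc, and toward either end of its quadrilateral otherwise. Move the first arc to preserve area, and stop when one of them disappears. By flatness and Lemma 4.1, the area moved is $a=O(\min(\ell_1,\ell_2)^2)$. By (1) and (2), the squared length of the survivor has grown by at most $2\epsilon a$. For small $\epsilon$, its length has grown by less than $\min(\ell_1,\ell_2)$. This contradicts minimality.

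*Step 3: reaching a connected piece.* Every corner arc on this path is strictly convex toward its corner. In a flat quadrilateral this follows from (2). In a triangle, the remaining quadrilateral would otherwise lie in $1/|\lambda|\le|\zeta|\le1$. For small $\epsilon$ it would be too thin for Lemma 3.1.

Let $H$ be the number of components plus the number of quadrilaterals. By Step 2 and the preceding paragraph, $H$ never increases along the convex path. The number of corners is at most $4H$, so Lemma 6.1 applies again and again with the same constants. Within a bounded number of steps we therefore meet a gentle cut that leaves $H$ unchanged.

At that cut, all uncut components go to the convex child. The other child is connected, and it has at least half the area of the component that was cut. If that component was a quadrilateral, the arc is a coordinate arc and this child is good. Otherwise the child is a quadrilateral $Q$ as in Lemma 5.1, with $T(\Delta)\le\epsilon$, and its side $\sigma$ has bounded curvature.

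*Step 4: reaching a good piece.* Follow the convex path from $Q$ for as long as the cuts are coordinate arcs. By Lemma 5.1, each cut is a single arc. If a corner arc occurs in some $R$, take the triangle that it cuts off. The new side has turning at least $\pi/2-T(R)\ge-\epsilon$. From then on take the triangular child, which adds only convex sides.

All these pieces are connected, and their concavity outside $\sigma$ is at most $2\epsilon$. The length that they retain on $\sigma$ tends uniformly to zero, by Lemma 3.1. After a bounded number of steps we reach a quadrilateral or a triangle of concavity at most $3\epsilon$. The former is good, and Lemma 5.2 applies to the latter. □

**Theorem 6.3** *For every domain $\Omega$ there is $\eta>0$ such that every run has the following property. There is a measurable function $\alpha:\Omega\to[1,2]$ such that, with $\alpha_k=\alpha$ for even $k$ and $\alpha_k=2/\alpha$ for odd $k$, all but $O(p^{1-\eta})$ of the $p=2^k$ pieces at level $k$ are good and satisfy two conditions:*

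1. *After scaling to unit area, the piece is within Hausdorff distance $O(p^{-\eta})$ of a rectangle of aspect ratio $\alpha_k(x)$, for almost every point $x$ of the piece.*
2. *After the same scaling, its cut has length $\alpha_k(x)^{-1/2}+O(p^{-\eta})$.*

**Proof:** Fix a level $j$, and consider the descendants at level $n\ge j$ of the regular pieces at level $j$. Let $2^n\beta_n$ be the number of them that are not good, and let $2^nM_n$ be the total number of corners of those that are not good.

Put $K=8C_0$, and choose $N\ge N(K)$ with $C_0N^22^{-N}\le1/2$. At most $2^nM_n/K$ of the pieces counted have more than $K$ corners. Lemmas 3.3 and 6.2 and Corollary 4.4 give
$$M_{n+N}\le\tfrac12M_n+C_0\beta_n,\qquad \beta_{n+N}\le\beta_n-2^{-N}(\beta_n-M_n/K).$$
Hence $W_n=\beta_n+2^{-N}M_n/(2C_0)$ satisfies
$$W_{n+N}\le(1-2^{-N-1})W_n.$$
By Lemma 3.2, $W_j=O(69^j)$, and the irregular pieces at level $j$ cover a fraction $O((j+1)2^{-j})$ of $\Omega$. Take $j=\lfloor\gamma n\rfloor$ for a small constant $\gamma>0$. The fraction of pieces at level $n$ that are not good is then exponentially small in $n$.

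Now consider a good piece, scaled to unit area. Its coordinate arcs have bounded curvature. Its descendants at depth $m$ are bounded by such arcs and have perimeter $O(2^{-m/2})$. So their concavity is $O(2^{-m/2})$, and after scaling they are within $O(2^{-m/2})$ of rectangles.

Along any branch, let $2^{y_m}\ge1$ be the ratio of the lengths of the two bisecting coordinate arcs at depth $m$. By Corollary 4.4,
$$y_{m+1}=|y_m-1|+O(2^{-m/2}),$$
and $y_m$ is bounded. The map $y\mapsto|y-1|$ is 1-Lipschitz. It brings a bounded value into $[0,1]$ in boundedly many steps, and it is an involution there. So $y_m$ converges along the even levels of the run to some $y\in[0,1]$, and along the odd levels to $1-y$. In both cases the error is $O(2^{-m/2})$.

Almost every point $x$ eventually lies in a good piece. Define $\alpha(x)=2^y$ from its branch. The theorem follows by applying these estimates to the pieces whose ancestor at level $\lfloor k/2\rfloor$ is good. □

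**Theorem 6.4** *Let $\Omega$ be a domain, and let $\eta$ and $\alpha_k$ be as in Theorem 6.3, with $\eta<1/2$. For every run and every $p=2^k\ge2$,*
$$\frac{\mathrm{RB}_p(\Omega)}{\mathrm{OPT}_p(\Omega)}=\frac{1}{12^{1/4}\,|\Omega|}\int_\Omega\big(\alpha_k^{1/2}+\alpha_k^{-1/2}\big)\,dx+O(p^{-\eta}).$$
*In particular, the ratio converges along even $k$ and along odd $k$, and both limits lie in $[\rho_-,\rho_+]$. For a square, the limits are $\rho_-$ and $\rho_+$.*

**Proof:** Let $|\Omega|=1$. By Theorem 6.3 and the first assertion of Lemma 3.1, the cuts of the pieces at level $n$ have total length
$$2^{n/2}\Big(\int_\Omega\alpha_n^{-1/2}\,dx+O(2^{-\eta n})\Big).$$
Sum over $n=k-i$ for $1\le i\le k$. For even $i$ we have $\alpha_n=\alpha_k$, and the weights $2^{-i/2}$ sum to $1$ in the limit. For odd $i$ we have $\alpha_n=2/\alpha_k$, and the weights sum to $\sqrt2$. Therefore
$$\mathrm{RB}_p(\Omega)=\sqrt p\,\Big(\int_\Omega\big(\alpha_k^{1/2}+\alpha_k^{-1/2}\big)\,dx+O(p^{-\eta})\Big). \tag{8}$$

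Hales [7, Theorem 1-B] proved that the union of the boundaries of $p$ disjoint bounded sets of unit area with rectifiable boundaries has length more than $12^{1/4}p$. The sets need not be connected. After scaling, this gives $\mathrm{OPT}_p(\Omega)\ge12^{1/4}\sqrt p-O(1)$.

For the reverse bound, tile the plane by regular hexagons of area $1/p$, with no vertical sides. Use each hexagon inside $\Omega$ as a block. List the $O(\sqrt p)$ remaining fragments, sweep each from left to right, and start a new block whenever area $1/p$ has been collected. This adds $O(\sqrt p)$ chords of length $O(1/\sqrt p)$. So
$$\mathrm{OPT}_p(\Omega)=12^{1/4}\sqrt p+O(1). \tag{9}$$

On $[1,2]$, the function $\alpha^{1/2}+\alpha^{-1/2}$ increases from $2$ to $3/\sqrt2$. For a square, Corollary 4.4 gives $\alpha\equiv1$. □

The function $\alpha^{1/2}+\alpha^{-1/2}$ is convex in $\log\alpha$, and $\alpha_k\alpha_{k+1}=2$. So the mean of the even and odd limits always lies between $1.0907$ and $1.1072$.

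## 7 Random Geometric Graphs

Let $|\Omega|=1$, and let $X_1,X_2,\ldots$ be independent uniform points of $\Omega$. The graph $G_n$ joins those of $X_1,\ldots,X_n$ that are at distance less than $r_n$. For graphs, $\mathrm{RB}_p$ and $\mathrm{OPT}_p$ count cut edges, as in [11]. Every block has exactly $n/p$ vertices, and every bisection is optimal.

**Theorem 7.1** *Suppose $r_n\to0$ and $r_n\sqrt n/(\log n)^{3/4}\to\infty$. Almost surely, the following holds for every $p=2^k\ge2$ and every way of breaking ties. As $n\to\infty$ through multiples of $p$, all limit points of $\mathrm{RB}_p(G_n)/\mathrm{OPT}_p(G_n)$ lie in*
$$[\rho_--O(p^{-\eta}),\ \rho_++O(p^{-\eta})].$$
*For the square they equal $\rho_-+O(p^{-\eta})$ when $k$ is even, and $\rho_++O(p^{-\eta})$ when $k$ is odd.*

**Proof:** Divide all edge counts by $\frac23n^2r_n^3$. We use two results of García Trillos and Slepčev [6, Theorems 1.1 and 1.2 and Section 2.3], which hold almost surely.

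- The domain $\Omega$ can be divided into $n$ cells of equal area, with the $i$th cell within distance $o(r_n)$ of $X_i$. We identify a set of vertices with the union of its cells.
- A sequence of vertex sets with bounded cuts has a subsequence that converges in $L^1$ to some set $E$. Along any such subsequence, the lower limit of the cuts is at least $P(E;\Omega)$.

The first result lets us compare sums over edges with integrals. The edges crossing a fixed piecewise circular curve count for at most its length plus $o(1)$. Uniformly over circles and chords of length at most $L$, the edges meeting them count for $O(L)+o(1)$. If $D_n\to D$ in $L^1$ and $f$ is smooth, Taylor's formula shows that the normalized sum of $|f(x)-f(y)|$ over the edges within $D_n$ is at most $\int_D|\nabla f|+o(1)$.

*Claim.* If $D_n\to D$ in $L^1$, $D_n$ has an even number of vertices, and $D$ is a piece, then the optimal bisection cost of $D_n$ is at most that of $D$ plus $o(1)$.

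Let $E$ be an optimal half of $D$, and let $\delta>0$ be small. Choose a smooth $f$ with
$$\int_D|f-1_E|\le\delta^2,\qquad \int_D|\nabla f|\le P(E;D)+\delta.$$
Averaging over thresholds $s\in(\delta,1-\delta)$ gives a set $E_n=D_n\cap\{f>s\}$ whose cut in $D_n$ is at most $P(E;D)+O(\delta)+o(1)$. It differs from $E$ in area at most $\delta+o(1)$.

Fix disks of area $4\delta$ inside $E$ and inside $D\setminus E$. If $E_n$ is too large, remove its vertices in the first disk, in order of distance from the centre, until it is exactly half of $D_n$. If it is too small, add vertices of $D_n$ from the second disk in the same way. The new cut edges meet one circle of radius $O(\sqrt\delta)$. Letting $\delta\to0$ proves the claim.

We now show, by induction on $j\le k$, that along a subsequence the first $j$ levels on $G_n$ converge to those of a run on $\Omega$, and their cost converges too. By the claim, the cost of the next level is bounded. So along a further subsequence, the next pieces converge to halves of the current limit pieces.

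Apply lower semicontinuity to all the new pieces, and subtract the convergent cost of the first $j$ levels. This shows that the lower limit of the cost of the new cuts is at least the total length of the limiting bisections. By the claim, its upper limit is at most the total length of optimal bisections. Hence every limiting bisection is optimal, and the cost converges.

Every limit point of the normalized $\mathrm{RB}_p(G_n)$ is therefore $\mathrm{RB}_p(\Omega)$ for some run, and (8) applies to it.

Compactness and lower semicontinuity also give $\liminf\mathrm{OPT}_p(G_n)\ge\mathrm{OPT}_p(\Omega)$. For an upper bound, use the hexagons from the proof of (9). List the vertices hexagon by hexagon, with complete hexagons first and from left to right within each. Split the list into $p$ equal parts.

A complete hexagon contains $n/p+o(n)$ vertices, so the breaks in complete hexagons occur along chords of length $o(1)$. The other breaks cost $O(1)$ in all. Thus $\limsup\mathrm{OPT}_p(G_n)\le12^{1/4}\sqrt p+O(1)$, and the theorem follows. □

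## 8 Final Remarks

On the domains and graphs considered here, the question of Simon and Teng has a numerical answer. Recursive bisection costs asymptotically between 7.4% and 14% more than an optimal partition. This loss is present even though every bisection is exact, so recovering it requires looking beyond one bisection at a time.

Some exceptional blocks in Theorem 6.3 cannot be avoided. A triangular piece has a triangular descendant at every later level, and such pieces appear when a disk is bisected twice. We have not tried to optimize $\eta$.

The proofs use exact bisections, powers of two, uniform density and two dimensions. The graph theorem also takes $n\to\infty$ before $p\to\infty$. We do not prove corresponding results for approximate bisection routines or for graded meshes. In three dimensions the cuts need not be spherical, so the Möbius geometry used here does not carry over.
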